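# The price of symmetrization in the predictor step of Mehrotra-type algorithms for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Yang obtained an $O(nL)$ Mehrotra-type algorithm for semidefinite programming by replacing the maximum feasible predictor step with the largest step that keeps the symmetrized product $H_P(XS)$ positive semidefinite. The two step sizes coincide in linear programming. We determine how far apart they can be for scalings $P$ in the commutative class. The *loss* of a scaling at an iterate is the worst ratio, over all problem data, between the two values of $\alpha/(2-\alpha)$, where $\alpha$ is the step size. For the NT scaling the loss is exactly the fourth root of $\lambda_{\max}(XS)/\lambda_{\min}(XS)$. For the HKM scaling it is, up to absolute constants, the number of orders of magnitude occupied by the spectrum of $XS$. At no iterate does a commutative scaling beat HKM by more than an absolute factor. In a fixed wide neighbourhood, the worst loss is $\Theta(n^{1/4})$ for NT, $(0.330\ldots+o(1))\log n$ for HKM, and $\Omega(\log n)$ for every commutative choice. Over all interior iterates, the loss of the best commutative scaling has supremum exactly $2n-1$.

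**Keywords:** semidefinite programming; interior-point methods; Mehrotra-type algorithm; step size; commutative class; Lyapunov operator

*AMS Subject Classification:* 90C22; 90C51; 15A45

## 1. Introduction

Primal–dual interior-point methods were carried over from linear programming (LP) to semidefinite programming (SDP) by symmetrizing the complementarity equation. Zhang [17] introduced the operator $H_P$ for this purpose. Monteiro and Zhang [10] singled out the commutative class of scaling matrices $P$, which contains the Nesterov–Todd (NT) scaling [11,14] and the HKM scaling [3,4,8].

Most solvers combine one of these scalings with the predictor–corrector scheme of Mehrotra [7]. Salahi *et al.* [12] proved polynomial bounds for safeguarded versions of this scheme in LP. Their analysis uses two estimates of the second-order term of the predictor,

$$-\frac{1-\alpha_{\rm f}}{\alpha_{\rm f}^2}\,x_is_i\ \le\ \triangle x_i\triangle s_i\ \le\ \frac14\,x_is_i, \tag{1}$$

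where $\alpha_{\rm f}$ is the maximum feasible step size.

Koulaei and Terlaky [5] extended the method to SDP with the NT direction. Liu *et al.* [6] found a gap in their proof of the $O(nL)$ bound. They recovered the bound by changing the algorithm, replacing $\alpha_{\rm f}$ with the largest step size $\alpha_{\rm a}$ that keeps the symmetrized product positive semidefinite. They showed that $\alpha_{\rm a}\le\alpha_{\rm f}$ and observed that the inequality may be strict. The size of the difference matters. The predictor step size determines the centring parameter and triggers the safeguard, and the key estimate [6, Lemma 3.6] is multiplied by $(\alpha_{\rm f}/\alpha_{\rm a})^2$ if $\alpha_{\rm f}$ is used.

In this paper, we ask how much of the step is lost by symmetrizing, and whether another scaling in the commutative class avoids the loss. We define a loss $\rho(P)$ that is within a factor of two of the worst value of $\alpha_{\rm f}/\alpha_{\rm a}$ at a given iterate, and we prove the following.

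- For NT, $\rho=(\lambda_{\max}(XS)/\lambda_{\min}(XS))^{1/4}$. NT is also the only commutative scaling for which the right-hand inequality in (1) extends to SDP (Theorem 3.6).
- Let $N$ be the largest number of eigenvalues of $XS$ that differ pairwise by a factor of at least 4. HKM has $\rho\le4N$, and every commutative scaling has $\rho\ge N/500$ (Theorem 3.7). So the left-hand inequality in (1) cannot be extended to SDP with an absolute constant by any commutative scaling.
- Every interior iterate has a commutative scaling with $\rho\le2n-1$, and this constant is best possible (Theorem 3.8).
- In the wide neighbourhood with parameter $\gamma<\frac12$, the smallest possible worst-case loss is $\Theta(\min\{n,\log(n/\gamma)\})$. We also find the leading constants for NT and HKM (Theorem 3.9).
- There are problems and iterates in this neighbourhood at which the NT predictor has $\alpha_{\rm f}>0.9$, while every commutative scaling, even one chosen using the data, has $\alpha_{\rm a}=O((\gamma/n)^{1/4})$ (Theorem 3.10).

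The closest earlier result is the inequality $\alpha_{\rm a}\le\alpha_{\rm f}$ of [6, Lemma 2.1]. We know of no earlier study of the ratio. Definiteness of the symmetrized product also appears in the theory of Newton systems and weighted paths [9,14]. Recently, Yamashita and Yang [16] used this product, in the current NT coordinates, to test trial points. Strang [13] bounded the eigenvalues of $AB+BA$ in terms of those of $A$ and $B$, without the coupling that the Newton equation imposes here. Our upper bounds for HKM adapt the idea of pinching a matrix along logarithmic bands of a spectrum, which comes from quantum information theory [2,15].

Section 2 defines the two step sizes and the loss. Section 3 reduces the loss to a matrix problem, develops the technical lemmas and proves the main theorems. Section 4 contains conclusions, and the appendix collects auxiliary facts.

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with $n\ge2$, and put $\langle A,B\rangle=\mathrm{Tr}(A^{\rm T}B)$ and $H(M)=\frac12(M+M^{\rm T})$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{cond}$ is the spectral condition number. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator vector of an index set $J$.

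## 2. SDP problem and preliminary discussions

Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, the primal and dual problems are

$$\text{(P)}\quad\min\langle C,X\rangle\quad\text{s.t. }\langle A_i,X\rangle=b_i,\ \ i=1,\dots,m,\quad X\succeq0,$$

$$\text{(D)}\quad\max b^{\rm T}y\quad\text{s.t. }\sum_{i=1}^my_iA_i+S=C,\quad S\succeq0.$$

Let $(X,y,S)$ be feasible with $X,S\succ0$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $XS$, and put $\Lambda=\mathrm{diag}(\lambda_i)$ and $\kappa=\lambda_n/\lambda_1$. The iterate lies in the wide neighbourhood $\mathcal N_\infty^-(\gamma)$ if

$$\lambda_1\ge\gamma\,\mathrm{Tr}(\Lambda)/n. \tag{2}$$

As in [6], we take $\gamma\in(0,\frac12)$.

For nonsingular $P$, let $H_P(M)=H(PMP^{-1})$. The commutative class is

$$\mathcal P(X,S)=\{P:\ PXSP^{-1}\in\mathcal S^n\}.$$

It contains the HKM scaling $P_{\rm HKM}=S^{1/2}$, the dual HKM scaling $X^{-1/2}$, and the NT scaling $P_{\rm NT}$, for which $PXP^{\rm T}=P^{-\rm T}SP^{-1}$. For $P\in\mathcal P(X,S)$, the predictor direction is the unique [14] solution of

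$$\langle A_i,\triangle X\rangle=0\ \ (i=1,\dots,m),\qquad\sum_{i=1}^m\triangle y_iA_i+\triangle S=0,\qquad H_P(X\triangle S+\triangle XS)=-H_P(XS). \tag{3}$$

Write $X(\alpha)=X+\alpha\triangle X$ and $S(\alpha)=S+\alpha\triangle S$. The step sizes of [5] and [6] are, respectively,

$$\alpha_{\rm f}=\max\{\alpha\in(0,1]:X(\alpha)\succeq0,\ S(\alpha)\succeq0\},$$

$$\alpha_{\rm a}=\max\{\alpha\in(0,1]:H_P(X(\alpha)S(\alpha))\succeq0\}.$$

**Definition 2.1** For $X,S\succ0$ and $P\in\mathcal P(X,S)$, the *loss* of $P$ is

$$\rho(P)=\sup\frac{1/\alpha_{\rm a}-1/2}{1/\alpha_{\rm f}-1/2},$$

where the supremum is over all data $(A_i,b,C)$ for which $(X,y,S)$ is feasible for some $y$.

The shift by $\frac12$ makes the results exact. Since $\alpha_{\rm a}\le\alpha_{\rm f}\le1$, we have

$$\tfrac12\rho(P)\le\sup\frac{\alpha_{\rm f}}{\alpha_{\rm a}}\le\rho(P).$$

Recall that $N$ is the largest number of eigenvalues that differ pairwise by a factor of at least 4. Clearly

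$$N\le\min\{n,\ 1+\log_4\kappa\}. \tag{4}$$

The spectrum can be divided into exactly $N$ consecutive *bands*, each contained in an interval $[\ell,4\ell)$. Indeed, start each band at the smallest eigenvalue not yet covered. The starting points differ pairwise by a factor of at least 4, and no band contains two eigenvalues that do.

## 3. Analysis of the predictor step

We first express the loss as an extremal problem over one symmetric matrix. The Lyapunov operator then gives upper bounds for HKM, and rank-one test matrices give lower bounds for all scalings.

### 3.1 *Scaling procedure*

For $P\in\mathcal P(X,S)$, the matrices $\hat X=PXP^{\rm T}$ and $\hat S=P^{-\rm T}SP^{-1}$ commute. Multiplying $P$ on the left by an orthogonal matrix changes neither the direction nor the step sizes. So we may assume

$$\hat X=\mathrm{diag}(x_i),\qquad\hat S=\mathrm{diag}(s_i),\qquad x_is_i=\lambda_i.$$

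Every positive factorization $\lambda_i=x_is_i$ occurs, because $P$ may also be multiplied on the left by a positive diagonal matrix. NT corresponds to $x=s$, HKM to $s=\mathbf 1$, and dual HKM to $x=\mathbf 1$.

For $u,v>0$, put

$$c(u,v)=\frac{u+v}{2\sqrt{uv}},\qquad R(u,v)=\max\Big\{\frac uv,\frac vu\Big\},\qquad g_{ij}=\frac{c(s_i,s_j)}{c(x_i,x_j)}.$$

We have $\frac12\sqrt R\le c\le\sqrt R$ and $R(\lambda_i,\lambda_j)\le R(x_i,x_j)R(s_i,s_j)$. Hence

$$g_{ij}\le\frac{2R(s_i,s_j)}{\sqrt{R(\lambda_i,\lambda_j)}}. \tag{5}$$

With each $U\in\mathcal S^n$ we associate the matrices

$$W=(g_{ij}U_{ij}),\qquad\tilde U=\hat S^{1/2}U\hat S^{-1/2},\qquad\tilde W=\hat X^{1/2}W\hat X^{-1/2}.$$

An entrywise computation gives

$$H(\tilde U)=H(\tilde W),\qquad W_{ii}=U_{ii},\qquad\tilde W_{ij}=\frac{x_i}{x_i+x_j}\cdot\frac{s_i+s_j}{\sqrt{s_is_j}}\,U_{ij}. \tag{6}$$

Finally, define

$$\tau_{\rm f}(U)=\max\{\lambda_{\max}(-U),\lambda_{\max}(W)\},\qquad\tau_{\rm a}(U)=\Big(\max_{\|q\|=1}\langle\tilde Uq,\tilde Wq\rangle\Big)^{1/2}.$$

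Thus $\tau_{\rm a}(U)^2=\lambda_{\max}(H(\tilde U^{\rm T}\tilde W))$.

**Lemma 3.1**

(i) *For every $U\in\mathcal S^n$, $\tau_{\rm a}(U)\ge\max\{\|U\|,\|W\|\}\ge\tau_{\rm f}(U)$.*

(ii) *The solution of* (3) *has the form*

$$P\triangle XP^{\rm T}=\hat X^{1/2}(U-\tfrac12I)\hat X^{1/2},\qquad P^{-\rm T}\triangle SP^{-1}=-\hat S^{1/2}(W+\tfrac12I)\hat S^{1/2} \tag{7}$$

*for some $U\ne0$. Moreover, $1/\alpha_{\rm f}-\frac12=\tau_{\rm f}(U)$ and $1/\alpha_{\rm a}-\frac12=\tau_{\rm a}(U)$.*

(iii) *We have $\tau_{\rm f}(U)>0$ for all $U\neq0$, and*

$$\rho(P)=\max_{U\ne0}\frac{\tau_{\rm a}(U)}{\tau_{\rm f}(U)}\ge1.$$

*The loss is attained by a problem with $m=1$, and it is unchanged when $x$ and $s$ are exchanged.*

*Proof* (i) Let $\nu$ be an eigenvalue of $U$, and let $q$ be a unit vector with $\tilde Uq=\nu q$. By (6),

$$\langle\tilde Uq,\tilde Wq\rangle=\nu\,q^{\rm T}\tilde Wq=\nu\,q^{\rm T}\tilde Uq=\nu^2.$$

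The same argument applies to the eigenvalues of $W$.

(ii) Denote the left-hand sides in (7) by $\triangle\hat X$ and $\triangle\hat S$. The last equation of (3) reads

$$(s_i+s_j)\triangle\hat X_{ij}+(x_i+x_j)\triangle\hat S_{ij}=-2\lambda_i\delta_{ij},$$

and its solutions are exactly the pairs (7) with $U\in\mathcal S^n$. For such a pair, $\langle\triangle X,\triangle S\rangle=0$ is equivalent to

$$\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,g_{ij}U_{ij}^2=\tfrac14\mathrm{Tr}(\Lambda). \tag{8}$$

In particular, $U\ne0$.

Let $\alpha>0$ and $\tau=1/\alpha-\frac12$. The matrices $X(\alpha)$ and $S(\alpha)$ are congruent to $\tau I+U$ and $\tau I-W$. So both are positive semidefinite exactly when $\tau\ge\tau_{\rm f}(U)$. This cannot happen for $\alpha>1$, since $\langle X(\alpha),S(\alpha)\rangle=(1-\alpha)\mathrm{Tr}(\Lambda)$. Thus $\tau_{\rm f}(U)\ge\frac12$, and the formula for $\alpha_{\rm f}$ follows.

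Next, (6) and (7) give

$$\Lambda^{-1/2}H_P(X(\alpha)S(\alpha))\Lambda^{-1/2}=\alpha^2H\big((\tau I+\tilde U^{\rm T})(\tau I-\tilde W)\big)=\alpha^2\big(\tau^2I-H(\tilde U^{\rm T}\tilde W)\big).$$

Since $\tau_{\rm a}(U)\ge\frac12$ by (i), the formula for $\alpha_{\rm a}$ follows.

(iii) Every $U\ne0$ has a positive multiple that satisfies (8). For this multiple, define $\triangle X$ and $\triangle S$ by (7). Take $A_1=\triangle S$, or any nonzero $A_1$ orthogonal to $\triangle X$ if $\triangle S=0$. With $b_1=\langle A_1,X\rangle$, $C=S$ and $y=0$, the iterate is feasible and its predictor direction is $(\triangle X,\triangle S)$. The formula for $\rho(P)$ now follows from (ii), because $\tau_{\rm f}$ and $\tau_{\rm a}$ are continuous and positively homogeneous. Exchanging $x$ with $s$ and replacing $(U,W)$ by $(-W,-U)$ preserves both functions. ∎

Part (i) shows one source of the loss. Feasibility bounds $U$ only from below and $W$ only from above, whereas the symmetrized test bounds both matrices from both sides.

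### 3.2 *Lyapunov operator*

In this subsection $P=P_{\rm HKM}$, so $s=\mathbf 1$, $x=\lambda$ and $U=\tilde U=H(\tilde W)$. Let $L_\Lambda(Y)=\Lambda Y+Y\Lambda$. Then $W=\Phi(U)$, where

$$\Phi(U)=2L_\Lambda^{-1}(\Lambda^{1/2}U\Lambda^{1/2})=\big(\mathrm{sech}(\xi_i-\xi_j)\,U_{ij}\big),\qquad\xi_i=\tfrac12\log\lambda_i.$$

The operator $L_\Lambda^{-1}$ preserves positive semidefiniteness (see [6, Lemma 3.2]). Hence $\Phi$ preserves the semidefinite order. Also, $\Phi(I)=I$.

**Lemma 3.2** *Let $P=P_{\rm HKM}$ and $\tau_{\rm f}(U)\le1$. For any partition of the indices into consecutive groups, the corresponding blocks satisfy*

$$\|\tilde W_{[kl]}\|\le1,\qquad\|\tilde W_{[lk]}\|\le2\|U_{[lk]}\|+1\qquad(k<l). \tag{9}$$

*Moreover, $\|U\|\le3N$ and $\|\tilde W\|\le5N$.*

*Proof* From $U\succeq-I$ we get $W=\Phi(U)\succeq-I$. As $W\preceq I$, we have $\|W\|\le1$. Now $\tilde W_{[kl]}=\Lambda_{[kk]}^{1/2}W_{[kl]}\Lambda_{[ll]}^{-1/2}$, which has norm at most 1 for $k<l$. Since $\tilde W_{[lk]}=2U_{[lk]}-\tilde W_{[kl]}^{\rm T}$, we obtain (9).

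Take the groups to be the $N$ bands. Then $\|\tilde W_{[kk]}\|\le2$, so $\|U_{[kk]}\|\le2$. The matrix $U+I$ is positive semidefinite, and its diagonal blocks have norm at most 3. By Lemma A.1(ii), every block of $U$ has norm at most 3. Lemma A.1(i) and (9) now give $\|U\|\le3N$ and

$$\|\tilde W\|^2\le4N+(1+7^2)\frac{N(N-1)}2\le25N^2.\qquad∎$$

### 3.3 *Technical results*

We return to a general $P\in\mathcal P(X,S)$.

**Lemma 3.3** *For a nonempty index set $J$, let $\beta(J)=\max_{i\in J}\sum_{j\in J}g_{ij}$. Then*

$$\sum_{i,j\in J}c(s_i,s_j)\le\sqrt2\,\beta(J)^2\rho(P)^2.$$

*Proof* Take $U=\mathbf 1_J\mathbf 1_J^{\rm T}$. Then $U\succeq0$, and $W$ is nonnegative with row sums at most $\beta(J)$. Hence $\tau_{\rm f}(U)\le\beta(J)$. With $q=\mathbf 1_J$ and all sums taken over $J$, (6) gives

$$\langle\tilde Uq,\tilde Wq\rangle=\Big(\sum_ks_k^{-1/2}\Big)\sum_{i,j}\frac{x_i}{x_i+x_j}\cdot\frac{s_i+s_j}{\sqrt{s_j}}.$$

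We have

$$\frac{s_i+s_j}{\sqrt{s_j}}\ge\sqrt{s_i+s_j}\ge\frac{\sqrt{s_i}+\sqrt{s_j}}{\sqrt2}.$$

The last expression is symmetric in $i$ and $j$, and the weights $x_i/(x_i+x_j)$ and $x_j/(x_i+x_j)$ add up to one. So the double sum is at least $|J|\sum_i\sqrt{s_i}/\sqrt2$. Dividing by $\|q\|^2=|J|$, we get

$$\tau_{\rm a}(U)^2\ge\frac1{\sqrt2}\sum_{i,j}\sqrt{s_i/s_j}=\frac1{\sqrt2}\sum_{i,j}c(s_i,s_j).$$

The result follows from Lemma 3.1(iii). ∎

The next lemma says that a scaling with small loss is close to one of the two HKM scalings.

**Lemma 3.4** *We have $\min\{\mathrm{cond}(\hat X),\mathrm{cond}(\hat S)\}\le2^{15}\rho(P)^{12}$.*

*Proof* Put $K=32\rho(P)^4$, and let $i\ne j$. If $g_{ij}\le1$, then Lemma 3.3 with $J=\{i,j\}$ gives

$$\sqrt{R(s_i,s_j)}\le2c(s_i,s_j)\le4\sqrt2\,\rho(P)^2.$$

If $g_{ij}\ge1$, the same holds with $x$ in place of $s$, by Lemma 3.1(iii). So each pair satisfies $R(s_i,s_j)\le K$ or $R(x_i,x_j)\le K$.

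Suppose that $\mathrm{cond}(\hat S)>K^2$, and choose $k,l$ with $R(s_k,s_l)>K^2$. Then $R(x_k,x_l)\le K$. Each $i$ has $R(s_i,s_k)>K$ or $R(s_i,s_l)>K$, so $x_i$ is within a factor $K$ of $x_k$ or of $x_l$. Therefore $\mathrm{cond}(\hat X)\le K^3$. ∎

The following lemma constructs the scaling that gives the constant $2n-1$.

**Lemma 3.5** *For any positive $\lambda_1,\dots,\lambda_n$ there is a positive factorization $\lambda_i=x_is_i$ with $\mathrm{cond}(\hat S)\le8$ and*

$$ns_i+\sum_{j\ne i}\frac{x_i(s_i+s_j)}{x_i+x_j}=2-\frac1n,\qquad i=1,\dots,n. \tag{10}$$

*Proof* Let $\Omega=\{s:\sum_is_i=1,\ s_i\ge1/(8n)\text{ for all }i\}$. For $s\in\Omega$, put $x_i=\lambda_i/s_i$, $\theta_{ij}=x_i/(x_i+x_j)$ and

$$T_i(s)=\frac{2-1/n-\sum_{j\ne i}\theta_{ij}s_j}{n+\sum_{j\ne i}\theta_{ij}}.$$

The numerator lies in $[\frac12,2]$ and the denominator in $[n,2n]$. So $1/(4n)\le T_i(s)\le2/n$, and $s\mapsto T(s)/\sum_iT_i(s)$ maps $\Omega$ continuously into itself. By Brouwer's theorem, $T(s)=\eta s$ for some $s\in\Omega$ and $\eta>0$. Clearing denominators and summing over $i$ gives

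$$2n-1-\sum_{i\ne j}\theta_{ij}s_j=\eta\Big(n+\sum_{i\ne j}\theta_{ij}s_i\Big).$$

Since $\theta_{ij}+\theta_{ji}=1$, we have $\sum_{i\ne j}\theta_{ij}(s_i+s_j)=n-1$. Hence $\eta=1$. The equation $T(s)=s$ is (10), and the bounds on $T_i$ give $\mathrm{cond}(\hat S)\le8$. ∎

### 3.4 *Main results*

We begin with the scaling used in [5,6].

**Theorem 3.6** *Let $X,S\succ0$.*

(i) *$\rho(P_{\rm NT})=\kappa^{1/4}$.*

(ii) *A scaling $P\in\mathcal P(X,S)$ satisfies $H_P(\triangle X\triangle S)\preceq\frac14H_P(XS)$ for all data if and only if $\hat X$ is a multiple of $\hat S$, that is, $P$ is the NT scaling up to a scalar and an orthogonal factor.*

*Proof* (i) Here $W=U$ and $\tilde U=\tilde W=\Lambda^{1/4}U\Lambda^{-1/4}$. Hence $\tau_{\rm f}(U)=\|U\|$ and $\tau_{\rm a}(U)=\|\tilde U\|\le\kappa^{1/4}\|U\|$. Equality holds for $U=e_1e_n^{\rm T}+e_ne_1^{\rm T}$.

(ii) By (6) and (7),

$$\Lambda^{-1/2}H_P(\triangle X\triangle S)\Lambda^{-1/2}=\tfrac14I-H(\tilde U^{\rm T}\tilde W).$$

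Every $U\neq0$ occurs up to a positive factor. So the inequality holds for all data exactly when $H(\tilde U^{\rm T}\tilde W)\succeq0$ for all $U$. If $x$ is a multiple of $s$, this is true because $\tilde U=\tilde W$. This direction is [6, Lemma 3.3].

Conversely, fix $i\ne j$. Let $U$ be supported on $\{i,j\}$, with diagonal entries 1 and off-diagonal entries $u$. A real $2\times2$ matrix with positive semidefinite symmetric part has nonnegative determinant. Therefore $(1-u^2)(1-g_{ij}^2u^2)\ge0$ for all $u$, which forces $g_{ij}=1$. For $u=1$, the nonzero block of $\tilde U^{\rm T}\tilde W$ is then a positive multiple of

$$(s_i^{-1/2},s_j^{-1/2})^{\rm T}(x_i^{-1/2},x_j^{-1/2}).$$

Its symmetric part is positive semidefinite only if the two vectors are parallel. Thus $x_i/s_i=x_j/s_j$. ∎

The next theorem shows that HKM has the smallest loss, up to an absolute factor, at every iterate. We have not optimized the constants.

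**Theorem 3.7** *For all $X,S\succ0$,*

$$\frac N{500}\ \le\ \inf_{P\in\mathcal P(X,S)}\rho(P)\ \le\ \rho(P_{\rm HKM})\ \le\ 4N.$$

*Proof* For HKM and $\tau_{\rm f}(U)\le1$, Lemma 3.2 gives $\tau_{\rm a}(U)^2\le\|U\|\|\tilde W\|\le15N^2$. This proves the upper bound.

Now let $P\in\mathcal P(X,S)$ and $\rho=\rho(P)$. Since $\rho\ge1$, we may assume $N>500$. We may also assume $\rho\le N$. By Lemma 3.4, after exchanging $x$ and $s$ if necessary,

$$\mathrm{cond}(\hat S)\le2^{15}N^{12}.$$

Choose indices $i_1<\dots<i_N$ with $\lambda_{i_{k+1}}\ge4\lambda_{i_k}$. By (5),

$$g_{i_ki_l}\le2^{1-|k-l|}R(s_{i_k},s_{i_l}). \tag{11}$$

Let $r=\lfloor N/3\rfloor$. Let $J^-$ consist of the first $r$ chosen indices and $J^+$ of the last $r$. For each integer $p$, put

$$J_p^\pm=\{i\in J^\pm:2^p\le s_i<2^{p+1}\},\qquad r_p^\pm=|J_p^\pm|.$$

Consider a nonempty set $J=J_p^-\cup J_{p'}^+$. Within either part, (11) gives $g_{i_ki_l}\le2^{2-|k-l|}$. So the entries of a row within its own part sum to at most $1+8$. Between the two parts we have $|k-l|>N/3$, and (11) gives

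$$g_{i_ki_l}\le2^{16-N/3}N^{12}\le1/N,$$

because $N>500$. Hence $\beta(J)\le10$.

For $i\in J_p^-$ and $j\in J_{p'}^+$, we have $2c(s_i,s_j)\ge2^{(|p-p'|-1)/2}$. Lemma 3.3 therefore yields

$$r_p^-\,r_{p'}^+\le200\,\rho^2\,2^{-|p-p'|/2}\qquad\text{for all }p,p'.$$

Suppose that the largest of all these cardinalities is $r_p^-$; the case where it belongs to $J^+$ is identical. Then $(r_{p'}^+)^2\le r_p^-r_{p'}^+$ for every $p'$, so

$$r=\sum_{p'}r_{p'}^+\le\sqrt{200}\,\rho\sum_{k\in\mathbb Z}2^{-|k|/4}\le164\rho.$$

Thus $N\le3r+2\le500\rho$. ∎

The loss of NT is unbounded already for $n=2$. For the best scaling there is a bound that depends only on $n$, and it can be found exactly.

**Theorem 3.8** *For every $n\ge2$,*

$$\sup_{X,S\succ0}\ \inf_{P\in\mathcal P(X,S)}\rho(P)=2n-1.$$

*In particular, every interior iterate has a commutative scaling, independent of the data, for which $\alpha_{\rm a}\ge\alpha_{\rm f}/(2n-1)$.*

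*Proof* Put $\nu=2n-1$ and $U_0=2\,\mathbf 1\mathbf 1^{\rm T}-I$, so that $U_0\mathbf 1=\nu\mathbf 1$. Let $W_0$, $\tilde U_0$ and $\tilde W_0$ be the associated matrices.

*Upper bound.* Choose the scaling of Lemma 3.5, and let $\tau_{\rm f}(U)\le1$. Then $-1\le U_{ii}=W_{ii}\le1$. Since $U+I\succeq0$, we also have $|U_{ij}|\le2$. Thus $|U|\le U_0$ entrywise. The maps $U\mapsto\tilde U$ and $U\mapsto\tilde W$ multiply each entry by a positive number, so

$$\langle\tilde Uq,\tilde Wq\rangle\le\langle\tilde U_0|q|,\tilde W_0|q|\rangle\qquad\text{for all }q.$$

It remains to show that $Q=H(\tilde U_0^{\rm T}\tilde W_0)$ has largest eigenvalue $\nu^2$.

Let $q=\hat S^{1/2}\mathbf 1$, so that $\tilde U_0q=\nu q$. By (6), $\tilde W_0^{\rm T}=\tilde U_0+\tilde U_0^{\rm T}-\tilde W_0$. Therefore

$$2(Q-\nu^2I)q=\tilde U_0^{\rm T}\tilde W_0q+\nu\tilde W_0^{\rm T}q-2\nu^2q=(\tilde U_0^{\rm T}-\nu I)(\tilde W_0+\nu I)q.$$

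By (6) and (10),

$$\sqrt{s_i}\,\big((\tilde W_0+\nu I)q\big)_i=2ns_i+2\sum_{j\ne i}\frac{x_i(s_i+s_j)}{x_i+x_j}=4-\frac2n.$$

So $(\tilde W_0+\nu I)q$ is a multiple of $\hat S^{-1/2}\mathbf 1$, which lies in the kernel of $\tilde U_0^{\rm T}-\nu I$. Hence $Qq=\nu^2q$. Both $Q$ and $q$ are entrywise positive, so the Perron–Frobenius theorem gives $\lambda_{\max}(Q)=\nu^2$.

*Lower bound.* Take an iterate with $\lambda_i=t^i$, where $t>1$. Let $P$ be any commutative scaling with $\rho(P)\le\nu$. By Lemma 3.4, we may assume $\mathrm{cond}(\hat S)\le K_n:=2^{15}\nu^{12}$. Then (5) gives $g_{ij}\le2K_nt^{-1/2}$ for $i\ne j$, so

$$\tau_{\rm f}(U_0)\le1+4nK_nt^{-1/2}.$$

By Lemma 3.1(i), $\tau_{\rm a}(U_0)\ge\|U_0\|=\nu$. Hence $\inf_P\rho(P)\ge\nu/(1+4nK_nt^{-1/2})$, and we let $t\to\infty$. ∎

*Remark 1* HKM itself does not achieve this bound in general. For $n=2$ and $\kappa\to\infty$, the matrix $U_0$ gives $\tau_{\rm f}\to1$ and $\tau_{\rm a}^2\to5+4\sqrt2>9$.

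We now turn to the neighbourhood in which the algorithm of [6] works.

**Theorem 3.9** *Let $\gamma\in(0,\frac12)$, and take all suprema over the pairs $X,S\succ0$ of order $n$ that satisfy* (2). *Then*

(i) *$\sup\rho(P_{\rm NT})=(n/\gamma-n+1)^{1/4}$;*

(ii) *$\sup\inf_{P\in\mathcal P(X,S)}\rho(P)=\Theta(\min\{n,\log(n/\gamma)\})$, with absolute constants;*

(iii) *for fixed $\gamma$ and $n\to\infty$,*

$$\sup\rho(P_{\rm HKM})=(1+o(1))\,\frac1\pi\Big(\frac12+\frac1{\sqrt3}\Big)^{1/2}\log n.$$

*Proof* (i) Condition (2) gives $n-1+\kappa\le n/\gamma$, and equality is attainable. Apply Theorem 3.6.

(ii) The upper bound follows from (4) and Theorem 3.7. For the lower bound, let $N=\min\{n,\lfloor\log_4(n/\gamma)\rfloor\}$. Take the eigenvalues $4,4^2,\dots,4^{N-1}$, and let the others equal 1. Their sum is at most $n+4^N/3\le n/\gamma$, so (2) holds and Theorem 3.7 applies.

(iii) *Upper bound.* Let $\tau_{\rm f}(U)\le1$. The numbers $\xi_i$ lie in an interval of length $T=\frac12\log(n/\gamma)$. Divide it into $K=\lceil\sqrt T\rceil$ intervals of length $h=T/K$, and partition the indices accordingly. Empty blocks are assigned norm zero.

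Let $Z=U_{[kk]}+I\succeq0$, and let $z$ be a unit eigenvector for its largest eigenvalue. Then $Z\succeq\|Z\|zz^{\rm T}$. Applying $\Phi$ on this block and using Lemma A.2, we obtain

$$2\ge z^{\rm T}(W_{[kk]}+I)z\ge\|Z\|\sum_{i,j}z_i^2z_j^2\,\mathrm{sech}(\xi_i-\xi_j)\ge\|Z\|\,(1-o(1))\frac\pi h.$$

By Lemma A.1(ii), all blocks of $U$ have norm at most a number $u=(1+o(1))2h/\pi$. Lemma 3.2, applied to each diagonal block, gives $\|\tilde W_{[kk]}\|=O(h)$. Together with (9), this yields

$$\zeta_l:=\sum_k\|\tilde W_{[kl]}\|\le2u(K-l)+O(\sqrt T).$$

For a unit vector $q$, let $\bar q\in\mathbb R^K$ be the vector of the norms of its blocks. By Lemma A.1(iii),

$$\langle Uq,\tilde Wq\rangle\le u(\mathbf 1^{\rm T}\bar q)(\zeta^{\rm T}\bar q)\le\frac u2\big(\mathbf 1^{\rm T}\zeta+\sqrt K\|\zeta\|\big)\le(1+o(1))\,u^2K^2\Big(\frac12+\frac1{\sqrt3}\Big).$$

Since $uK=(1+o(1))\pi^{-1}\log n$, the upper bound follows.

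*Lower bound.* Fix $d>0$. Let $r$ be the largest integer with $\sum_{j=1}^r\exp(2dj)\le n$, so that $r\sim(\log n)/(2d)$. Take the eigenvalues $\exp(2dj)$, $j=1,\dots,r$, on an index set $J$, and let the others equal 1. Then $\mathrm{Tr}(\Lambda)\le2n$, so (2) holds.

Put $\beta=1+\pi/d$ and $U=(2/\beta)\mathbf 1_J\mathbf 1_J^{\rm T}-I$. As $\sum_{k\in\mathbb Z}\mathrm{sech}(kd)\le\beta$, we have $\tau_{\rm f}(U)\le1$. On $J\times J$,

$$\tilde W_{ij}=\frac2\beta\big(1+\tanh(d(i-j))\big)-\delta_{ij}.$$

This block differs from $4/\beta$ times the strictly lower triangular matrix of ones by a matrix whose absolute row and column sums are bounded independently of $n$. With $\zeta=(r-1,\dots,1,0)^{\rm T}$, Lemma A.1(iii) therefore gives

$$\tau_{\rm a}(U)^2\ge\frac8{\beta^2}\max_{\|q\|=1}(\mathbf 1^{\rm T}q)(\zeta^{\rm T}q)-O(r)=(1+o(1))\frac{4r^2}{\beta^2}\Big(\frac12+\frac1{\sqrt3}\Big).$$

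Here $2r/\beta\sim(\log n)/(\pi+d)$. Letting $d\to0$ completes the proof. ∎

The loss compares two steps along the same direction, and the direction changes with $P$. One may therefore ask whether some scaling, chosen with knowledge of the data, has a symmetrized step comparable with the feasible step of the NT direction. By Theorem 3.6, NT itself comes within a factor $(n/\gamma)^{1/4}$. Our last theorem shows that this order cannot be improved.

**Theorem 3.10** *For all $n\ge4$ and $\gamma\in(0,\frac12)$, there are a problem and an iterate in $\mathcal N_\infty^-(\gamma)$ such that the NT predictor has $\alpha_{\rm f}>0.9$, while the predictor of every $P\in\mathcal P(X,S)$ has $\alpha_{\rm a}\le32(\gamma/n)^{1/4}$.*

*Proof* Put $p=n-1$ and $\epsilon=1/20$. Take

$$\lambda_1=1,\quad\lambda_2=1.1,\quad\lambda_i=1.2\ \ (2<i<p),\quad\lambda_p=1.2+\frac n{5\gamma},\quad\lambda_n=\lambda_p+0.1.$$

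Then $\mathrm{Tr}(\Lambda)\le n/\gamma$, so (2) holds. Let $X=S=V:=\Lambda^{1/2}$. Write $E_i=e_ie_i^{\rm T}$ and $F_{ij}=e_ie_j^{\rm T}+e_je_i^{\rm T}$, and define

$$G_1=V^{1/2}(E_p+\epsilon F_{1p}+\epsilon F_{2n})V^{1/2},\qquad G_2=V^{1/2}(E_n+\epsilon F_{1n}+\epsilon F_{2p})V^{1/2},$$

$$\mathcal L=\mathrm{span}\{G_1\}\oplus\big(\mathrm{span}\{E_n,F_{1n},F_{2p}\}\cap G_2^\perp\big).$$

Let the $A_i$ be a basis of $\mathcal L^\perp$, and let $b_i=\langle A_i,X\rangle$, $C=S$ and $y=0$.

Let $P\in\mathcal P(X,S)$. Then $P^{\rm T}P$ commutes with $\Lambda$. The eigenvalues $\lambda_1,\lambda_2,\lambda_p,\lambda_n$ are simple. So we may assume $P=DO$, where $D$ is positive diagonal and $O$ is an orthogonal matrix that commutes with $\Lambda$ and fixes $e_1,e_2,e_p,e_n$. We claim that the predictor direction is given by

$$V^{-1/2}\triangle XV^{-1/2}=-t_1(E_p+\epsilon F_{1p}+\epsilon F_{2n})-(1-t_2)E_n+\epsilon t_2\Big(\frac{F_{1n}}{g_{1n}}+\frac{F_{2p}}{g_{2p}}\Big),$$

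$$V^{-1/2}\triangle SV^{-1/2}=-t_2(E_n+\epsilon F_{1n}+\epsilon F_{2p})-(1-t_1)E_p+\epsilon t_1(g_{1p}F_{1p}+g_{2n}F_{2n})-\sum_{i<p}E_i,$$

where

$$\frac1{t_1}=1+\frac{2\epsilon^2}{\lambda_p}\Big(g_{1p}\sqrt{\lambda_1\lambda_p}+g_{2n}\sqrt{\lambda_2\lambda_n}\Big),\qquad\frac1{t_2}=1+\frac{2\epsilon^2}{\lambda_n}\Big(\frac{\sqrt{\lambda_1\lambda_n}}{g_{1n}}+\frac{\sqrt{\lambda_2\lambda_p}}{g_{2p}}\Big).$$

Both displayed matrices commute with $O$, so they play the roles of $U-\frac12I$ and $-(W+\frac12I)$ in (7). They satisfy $W_{ij}=g_{ij}U_{ij}$, which is the last equation of (3). The choice of $t_2$ gives $\langle\triangle X,G_2\rangle=0$, and hence $\triangle X\in\mathcal L$. The choice of $t_1$ gives $\langle\triangle S,G_1\rangle=0$, and hence $\triangle S\in\mathcal L^\perp$. This proves the claim.

The numbers

$$g_{ij}\sqrt{\lambda_i\lambda_j}=\frac{\lambda_ix_j+\lambda_jx_i}{x_i+x_j},\qquad\frac{\sqrt{\lambda_i\lambda_j}}{g_{ij}}=\frac{\lambda_is_j+\lambda_js_i}{s_i+s_j}$$

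lie between $\lambda_i$ and $\lambda_j$. Since $\lambda_n\le2\lambda_p$, both $1/t_1$ and $1/t_2$ lie in $[1,1+6\epsilon^2]$.

For NT we have $g_{ij}=1$. Then $U=W$ has diagonal entries in $[-\frac12,\frac12]$ and absolute off-diagonal row sums at most $2\epsilon$. So $\tau_{\rm f}(U)\le\frac12+2\epsilon$, and $\alpha_{\rm f}\ge1/1.1>0.9$.

For general $P$, put $d_i=s_i/x_i$. If $\lambda_i<\lambda_j$, then $g_{ij}-1$ has the sign of

$$\log^2\frac{s_j}{s_i}-\log^2\frac{x_j}{x_i}=\log\frac{\lambda_j}{\lambda_i}\cdot\log\frac{d_j}{d_i},$$

which is the sign of $d_j-d_i$. If $g_{1p}$, $1/g_{1n}$, $g_{2n}$ and $1/g_{2p}$ were all less than 1, we would have

$$d_p<d_1<d_n<d_2<d_p,$$

which is impossible. So some $i\in\{1,2\}$ and $j\in\{p,n\}$ satisfy $U_{ij}W_{ij}\ge\epsilon^2/(1+6\epsilon^2)^2$. All the products $U_{ik}W_{ik}$ are nonnegative, and therefore

$$\tau_{\rm a}(U)^2\ge\langle\tilde Ue_i,\tilde We_i\rangle=\sum_k\sqrt{\frac{\lambda_k}{\lambda_i}}\,U_{ik}W_{ik}\ge\frac{\epsilon^2}{(1+6\epsilon^2)^2}\sqrt{\frac{\lambda_p}{\lambda_2}}.$$

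Thus $\alpha_{\rm a}\le1/\tau_{\rm a}(U)\le20.3\,(5.5\gamma/n)^{1/4}\le32(\gamma/n)^{1/4}$. ∎

## 4. Conclusions

We have determined how much shorter the predictor step of Liu *et al.* [6] can be than the maximum feasible step. Within the commutative class, the two LP inequalities (1) select different scalings. The upper inequality extends to SDP only for NT. The lower one has no extension with an absolute constant, and HKM comes within an absolute factor of the smallest loss at every iterate. In a fixed wide neighbourhood, the unavoidable worst-case loss is logarithmic in $n$, while that of NT has order $n^{1/4}$.

These results concern a single predictor step and do not by themselves compare iteration counts. We leave open the exact constant in Theorem 3.9(ii), and whether a scaling outside the commutative class can have a smaller loss.

## Appendix 1

We collect the auxiliary facts used in Section 3.

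**Lemma A.1** *Let $M$ be a block matrix with square diagonal blocks, and let $v,w$ be vectors of dimension at least two.*

(i) *$\|M\|^2\le\sum_{k,l}\|M_{[kl]}\|^2$.*

(ii) *If $M\succeq0$, then $\|M_{[kl]}\|^2\le\|M_{[kk]}\|\,\|M_{[ll]}\|$.*

(iii) *$\max_{\|q\|=1}(v^{\rm T}q)(w^{\rm T}q)=\frac12(v^{\rm T}w+\|v\|\|w\|)$.*

*Proof* For (i), apply the Cauchy–Schwarz inequality to each block row. For (ii), write $M_{[kl]}=B_k^{\rm T}B_l$. For (iii), the eigenvalues of $H(vw^{\rm T})$ are $\frac12(v^{\rm T}w\pm\|v\|\|w\|)$ and zeros. ∎

**Lemma A.2** *Let the numbers $\xi_i$ lie in an interval of length $h\ge1$, and let $p_i\ge0$ with $\sum_ip_i=1$. Then*

$$\sum_{i,j}p_ip_j\,\mathrm{sech}(\xi_i-\xi_j)\ge\frac{\big(\pi-4\exp(-\sqrt h)\big)^2}{\pi(h+2\sqrt h)}.$$

*Proof* The function $\mathrm{sech}$ is positive definite [1, Chapter 5]. So

$$\mathcal E(\mu,\nu)=\iint\mathrm{sech}(u-v)\,d\mu(u)\,d\nu(v)$$

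is a positive semidefinite bilinear form on finite signed measures. Let $\mu$ have mass $p_i$ at $\xi_i$. Let $\nu$ be Lebesgue measure on the given interval, enlarged by $\sqrt h$ at each end. The integral of $\mathrm{sech}$ over $\mathbb R$ is $\pi$, and $\mathrm{sech}\,u\le2\exp(-|u|)$. Hence

$$\mathcal E(\mu,\nu)\ge\pi-4\exp(-\sqrt h)>0,\qquad\mathcal E(\nu,\nu)\le\pi(h+2\sqrt h).$$

The inequality $\mathcal E(\mu,\mu)\,\mathcal E(\nu,\nu)\ge\mathcal E(\mu,\nu)^2$ gives the result. ∎
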